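# Exact Conditions for Strong Consistency of Bootstrapped Honest Trees and Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost sure consistency is studied for honest regression forests whose prediction sample is resampled with replacement, without replacement, or with exponential weights. The regression function is continuous, the covariate density on $[0,1]^d$ is bounded above and below, and the noise has a bounded conditional moment of order $p>1$. For regularly varying tuning parameters under mild growth restrictions, necessary and sufficient conditions on the leaf size, the resample size and the number of trees are obtained, both at a point and uniformly. Necessity refers to the worst case over distributions and partitions, with weights redrawn at each sample size. For a fixed number of trees and leaves of size $(\log n)^\beta$, the pointwise condition is $\beta>\max\{1,d/(p-1)\}$ for half-sampling, $\beta\ge(p+d)/(p-1)$ for Efron's bootstrap, and $\beta>(p+d)/(p-1)$ for exponential weights. The corresponding leaf sizes for uniform consistency are $n^{1/p}$, $n^{1/p}\log n/\log\log n$ and $n^{1/p}\log n$.

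## 1 Introduction

A random forest [5] averages finitely many trees, each fitted to a resampled copy of the data. Theoretical work often simplifies this by dropping the resampling or by taking infinitely many trees; see [15] for the relation between finite and infinite forests. A further common assumption is honesty, under which the responses used for prediction do not influence the splits [17].

Bladt and Lemvig [4] study honest forests with resampling and finitely many trees. They divide the sample into a growing part and a prediction part, bootstrap the two separately, and prove almost sure convergence at a point. Write $n$ for the size of the prediction sample, $m_n$ for the resample size and $k_n$ for the leaf size. For subsampling with a fourth moment, their Theorem 3.11 requires $\sum_n k_n^{-2}<\infty$. It allows leaves just above $\log n$ only under exponential moments. Their Theorem 3.21, which starts from a minimal node size, is verified for $k_n\sim n^\beta$ and $m_n=n^\gamma$ with $1/2<\gamma<2\beta-1/2$, and for $\beta>3/4$ under the wild bootstrap. These polynomial conditions are the same with and without replacement, and they do not involve the number of trees. Strong uniform consistency of bootstrapped trees is left open.

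Other recent results concern different regimes. Without resampling and with sub-Gaussian noise, the bounds of [3] control all leaves with many more than $\log n$ observations. Uniform rates in probability for subsampled centered forests are proved in [12], and [18] gives pointwise and sup-norm deviation bounds for particular bootstrapped forests. With one covariate and a fixed node size, the usual forest is not even weakly consistent [6].

This paper determines how far the strong consistency results of [4] can be improved for three standard kinds of weights. Under Assumptions 1–3 below, we obtain:

1. An exact worst-case criterion at a point. With only a bounded conditional variance, it allows $k_n=(\log n)^{d+2}$ for Efron's bootstrap and $\beta>1-\gamma$ for polynomial subsampling. Neither exponent can be lowered for a fixed number of trees.
2. An exact worst-case criterion for strong uniform consistency, which answers the question in [4] for these weights.
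3. The exact effect of adding trees. The dependence on the bootstrap scheme disappears once there are $(n/m_n)\log n$ of them.

The lower bounds exploit the fact that a large response stays in the sample while the weights are redrawn, so that sooner or later it receives an unusually large weight.

Several ingredients are classical. Conditioning on the data and comparing the largest observation with the resample size is the standard route to strong laws for the bootstrap mean [1, 2, 7], which is the case of one leaf that never shrinks. The quantity $\log n/\log\log n$ is the maximal load in an occupancy problem [13]. The factor $(\log n)^{d-1}$ counts shapes of rectangles, as in [10, 16] and, for forests, [11].

Section 2 contains the assumptions and the two main results, Theorems 2.3 and 2.5. Section 3 evaluates them for concrete schemes. The proofs are in Section 4 and use three inequalities from Appendix A. Section 5 discusses what remains open.

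## 2 Consistency criteria

### 2.1 Assumptions

Let $(X_i,Y_i)_{i\ge1}$ be iid. At stage $n$, the first $n$ pairs form the prediction sample, so our $n$ is the $n_{\mathcal I}$ of [4]. Put $g(x)=\mathbb E[Y\mid X=x]$ and $\varepsilon_i=Y_i-g(X_i)$, and let $\lambda$ be Lebesgue measure. Fix $p>1$.

**Assumption 1 (Data).** The covariate has a density $f$ on $[0,1]^d$ with $0<c_f\le f\le C_f<\infty$. The function $g$ is continuous, and $\mathbb E[|\varepsilon|^p\mid X]$ is bounded.

At stage $n$ there are $B_n$ trees. Tree $b$ partitions the cube into axis-parallel rectangles, and $L_{n,b}(x)$ is the leaf containing $x$. It also has weights $W^{n,b}=(W_i^{n,b})_{i\le n}$. With $0/0=0$, the forest is
$$
\mathrm{RF}_n(x)=\frac1{B_n}\sum_{b=1}^{B_n}\sum_{i=1}^n\frac{W_i^{n,b}\mathbf 1\{X_i\in L_{n,b}(x)\}}{N^*_{n,b}(x)}\,Y_i,
\qquad
N^*_{n,b}(x)=\sum_{i=1}^nW_i^{n,b}\mathbf 1\{X_i\in L_{n,b}(x)\}.
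$$
The trees are honest: the family of all partitions is independent of the prediction data. It may depend in any way on a growing sample, on bootstrap weights for that sample and on auxiliary randomness.

**Assumption 2 (Bootstrap weights).** The vectors $W^{n,b}$ are independent of each other and of the data and partitions. They follow one of three schemes.

- *With replacement:* multinomial with $m_n\le n$ trials and equal probabilities.
- *Without replacement:* the indicator of a uniform subset of size $m_n$, where $\limsup m_n/n<1$.
- *Exponential:* iid standard exponential entries. Here we set $m_n=n$.

The third scheme is a wild bootstrap in the terminology of [4]. It gives the same trees as the Bayesian bootstrap [14].

**Assumption 3 (Tuning parameters).** The sequences $k_n$, $m_n$ and $B_n$ are regularly varying, $k_n\to\infty$, and $k_n/m_n$ has index $-\kappa<0$. For the two subsampling schemes, either $k_n/\log n\to\infty$ (*large leaves*) or $k_n=O(\log n)$ (*small leaves*).

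A constant $B_n$, and in particular a single tree, is allowed.

**Definition 2.1 (Admissible partitions).** The partitions are *admissible at $x$* if, almost surely,
$$
\max_b\operatorname{diam}L_{n,b}(x)\to0
\qquad\text{and}\qquad
\liminf_n\,\min_b\frac{m_n\lambda(L_{n,b}(x))}{k_n}>0 .
$$
They are *uniformly admissible* if this holds with the maximum and minimum also taken over $x\in[0,1]^d$.

The volume requirement follows from the node size condition used in [4].

**Lemma 2.2 (Volume from minimal node size).** *Under Assumptions 1 and 2, the second requirement for admissibility at $x$ holds if $\sum_n\sum_b\mathbb P(N^*_{n,b}(x)<k_n)<\infty$.*

### 2.2 Pointwise consistency

Put
$$
\rho_n=\frac{m_n}{n},\qquad r_n=\frac{\log n}{B_n\rho_n},
$$
and define $h_n$, $\ell_n$ and $M_n$ by the following table.

| Case | Scheme | $h_n$ | $\ell_n$ | $M_n$ |
|---|---|---|---|---|
| (a) | with replacement, large leaves | $1+\dfrac{r_n}{\log(e+r_n)}$ | $0$ | $1$ |
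| (b) | without replacement, large leaves | $\min\Big\{\dfrac1{\rho_n},\,1+\dfrac{r_n}{\log(e+r_n)}\Big\}$ | $0$ | $1+\dfrac{\log n}{B_n\log(e/\rho_n)}$ |
| (c) | exponential weights, or subsampling with small leaves | $1+r_n$ | $\log(e+r_n)$ | $1$ |

Finally, set
$$
K_n=\frac{k_n+\ell_n}{\rho_n},\qquad t_n=\frac{K_n}{h_n},\qquad a_n=\frac{K_n}{t_n^{\,p}}.
$$
Informally, the least favourable leaf contains about $K_n$ original observations. During $n$ refits, the weight of one of them can exceed its average by the factor $h_n$. A response of size $t_n$ then moves the prediction by a constant, and $a_n$ bounds the probability that the leaf contains such a response. About $M_n$ observations can be overweighted at the same time.

**Theorem 2.3 (Criterion for strong consistency).** *Let Assumptions 2 and 3 hold and fix $x\in[0,1]^d$. The following are equivalent.*

*(i) $\mathrm{RF}_n(x)\to g(x)$ almost surely, for every distribution satisfying Assumption 1 and all partitions admissible at $x$.*

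*(ii) The tuning parameters satisfy*
$$
\sum_{n\ge2}\frac{(\log n)^{d-1}}{n}\,a_n<\infty
\qquad\text{and}\qquad
a_nM_n^{p-1}\to0. \tag{1}
$$

*If (1) fails, there is an example with $X$ uniform, $g=0$ and deterministic midpoint splits in which $\limsup_n\mathrm{RF}_n(x)>0$ almost surely.*

Outside case (b), the second condition in (1) follows from the first.

**Remark 2.4 (Variants of the counterexample).** For $p\ge2$, strong consistency also fails in an example with constant conditional variance, which therefore satisfies Assumption 1 of [4]. If $B_n$ is constant and the series in (1) diverges, the partitions can instead be independent centered trees, regrown at each stage. These trees have a suitable depth $s$, make their first $d\lfloor\sqrt s\rfloor$ splits cyclically, and choose the later directions uniformly at random.

### 2.3 Uniform consistency

**Theorem 2.5 (Criterion for strong uniform consistency).** *Let Assumptions 2 and 3 hold. The following are equivalent.*

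*(i) $\sup_x|\mathrm{RF}_n(x)-g(x)|\to0$ almost surely, for every distribution satisfying Assumption 1 and all uniformly admissible partitions.*

*(ii) The tuning parameters satisfy*
$$
\liminf_n\, n^{-1/p}\,t_n>0. \tag{2}
$$

*If (2) fails, there is an example with $X$ uniform, $g=0$, noise independent of $X$ and deterministic dyadic grids in which $\limsup_n\sup_x\mathrm{RF}_n(x)=\infty$ almost surely.*

In both theorems, the proof that (ii) implies (i) allows any dependence between the weights of different stages.

## 3 Concrete bootstrap schemes

In this section Assumptions 2 and 3 are in force. The words *pointwise* and *uniform* refer to statement (i) of Theorems 2.3 and 2.5. We write $u_n\gtrsim v_n$ when $\liminf u_n/v_n>0$.

**Corollary 3.1 (A fixed number of trees).** *If $B_n$ is constant, the necessary and sufficient conditions are as follows.*

| Scheme | Pointwise, for $k_n=(\log n)^\beta$ | Uniform |
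|---|---|---|
| without replacement, $m_n\sim n/2$ | $\beta>\max\{1,\frac d{p-1}\}$ | $k_n\gtrsim n^{1/p}$ |
| with replacement, $m_n=n$ | $\beta\ge\frac{p+d}{p-1}$ | $k_n\gtrsim n^{1/p}\log n/\log\log n$ |
| exponential weights | $\beta>\frac{p+d}{p-1}$ | $k_n\gtrsim n^{1/p}\log n$ |

The three schemes are thus strictly ordered, in both senses and for every $p$ and $d$.

**Corollary 3.2 (Polynomial subsampling).** *Consider either subsampling scheme with $m_n\sim n^\gamma$, where $0<\gamma<1$.*

*(i) Let $k_n\sim n^\beta$ with $0<\beta<\gamma$, and $B_n\asymp n^\alpha$ with $\alpha\ge0$. Pointwise consistency holds if and only if*
$$
p\alpha+(p-1)\beta>1-\gamma .
$$

*(ii) With small leaves, pointwise consistency holds if and only if*
$$
\sum_n\frac{(\log n)^d}{m_nB_n^{\,p}}<\infty .
$$

By (ii), a subsampled forest with small leaves needs $(n/m_n)^{1/p}$ trees, up to logarithmic factors.

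**Remark 3.3 (Many trees).** If $B_nm_n\ge n\log n$, then $h_n\asymp M_n\asymp1$ and $K_n\asymp nk_n/m_n$. The criteria become $\sum_n(\log n)^{d-1}/(nK_n^{p-1})<\infty$ and $K_n\gtrsim n^{1/p}$ for all three schemes. For Efron's bootstrap, $\log n$ trees therefore lower the critical exponent of $\log n$ from $(p+d)/(p-1)$ to $d/(p-1)$, and further trees do not lower it.

## 4 Proofs

We usually drop the index $n$ and assume that $n$ is large. Constants $c$, $C$ and those implicit in $\lesssim$ do not depend on $n$.

### 4.1 Proofs for Section 2: sufficiency

*Proof of Lemma 2.2.* Given a leaf $L$ with $C_fm\lambda(L)\le k/2$, its total weight $N^*$ has mean at most $k/2$. Hence $N^*<k$ with conditional probability at least $1/2$. It follows that $\mathbb P(C_fm\lambda(L)\le k/2)\le2\mathbb P(N^*<k)$, and the Borel–Cantelli lemma applies. ∎

We next record some consequences of the definitions. Call $\{n:2^j\le n<2^{j+1}\}$ *block $j$*. By regular variation, each of $\rho,r,h,M,K,t,a$ changes by a bounded factor within a block. So the series in (1) converges if and only if $\sum_jj^{d-1}a_{2^j}$ does, and in that case $a\to0$. The sequence $\ell$ is zero or slowly varying, so $K/n$ is regularly varying with index $-\kappa$. Also $\kappa\le1$, $\rho\ge n^{-1+\kappa/2}$, and $B$ grows at most polynomially.

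The function $h=1+r/\log(e+r)$ satisfies $h\log(eh)\asymp1+r$. In case (b), if $h<1/\rho$, it follows that
$$
\frac{\log n}B=\rho r\lesssim\rho h\log(eh)\le\log(e/\rho),
$$
so $M\lesssim1$. In this subsection we reset $M$ to $1$ at such stages, which does not affect (1). Then, in cases (a) and (b),
$$
D:=B\rho Mh\log(eh)\gtrsim\log n,
\qquad\text{and } M>1\text{ only if all weights are at most }1\text{ and }\rho h=1. \tag{3}
$$

Under (2) we have $a\lesssim K/n\le n^{-2\kappa/3}$, and always $M\le1+\log n$. Hence either of (1) and (2) implies $aM^{p-1}\to0$. Either also implies
$$
Bk/\log n\to\infty. \tag{4}
$$
This is immediate for large leaves. In case (c), $a\to0$ means $K/h^{p/(p-1)}\to\infty$, and (4) follows from $Bk/\log n=k/(\rho r)\gtrsim K/(h\log(e+r))$.

For a rectangle $L$, put
$$
n_L=n\lambda(L),\qquad k_L=m\lambda(L),\qquad t_L=\frac{k_L+\ell}{\rho h},\qquad a_L=\frac{n_L}{t_L^p}=\frac{\rho^{p-1}h^pk_L}{(k_L+\ell)^p}.
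$$
Since $\ell\lesssim h$, every rectangle with $k_L\gtrsim k$ satisfies
$$
t\lesssim t_L\lesssim n_L,\qquad n_L^{1-p}\lesssim a_L\lesssim a. \tag{5}
$$

Given $\eta\in(0,1)$ and $A\ge1$, write $\xi_i=\varepsilon_i\mathbf 1\{|\varepsilon_i|\le A\}$ and $\zeta_i=|\varepsilon_i|\mathbf 1\{|\varepsilon_i|>A\}$, and let $\Phi(z)=\min\{z,z^p\}$. A rectangle $L$ is *good* at stage $n$ if the set $I=\{i\le n:X_i\in L\}$ satisfies
$$
\tfrac12c_fn_L\le|I|\le2C_fn_L,\qquad\Big|\sum_{i\in I}\xi_i\Big|\le\eta n_L, \tag{G1}
$$
$$
\sum_{i\in I}\zeta_i\le\eta n_L, \tag{G2}
$$
$$
\sum_{i\in I}\Phi\Big(\frac{M|\varepsilon_i|}{\eta t_L}\Big)\le M. \tag{G3}
$$

**Lemma 4.1 (Leaves are eventually good).** *Let Assumptions 1–3 hold. For each $\eta$ there is an $A$ with the following properties. Under (1), almost surely, for all large $n$, every rectangle containing $x$ with $k_L\ge k$ is good. Under (2), the same holds for every rectangle with $k_L\ge k$.*

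*Proof.* Consider a rectangle $L$ with $k_L\ge k$ at some stage of block $j$. Choose $u\in\mathbb N_0^d$ so that side $i$ has length in $(2^{-u_i-1},2^{-u_i}]$. If $x\in L$, then $L$ lies in the box
$$
Q=[0,1]^d\cap\prod_i[x_i-2^{-u_i},x_i+2^{-u_i}].
$$
In any case, $L$ lies in a box $Q=[0,1]^d\cap\prod_i[z_i2^{-u_i},(z_i+2)2^{-u_i}]$ with integers $z_i$. Both boxes have volume at most $4^d\lambda(L)$.

Let $\mathcal Q_j$ be the family of boxes so obtained, using the first kind under (1) and the second kind under (2). All parameters of these boxes are evaluated at $n=2^j$. The second family has at most $n^2$ members. The first has $O(j^{d-1})$ members for each value of $u_1+\dots+u_d$. Since $\sum_{l\ge0}2^lk/(2^lk+\ell)^p\lesssim(k+\ell)^{1-p}$, the first family satisfies
$$
\sum_{Q\in\mathcal Q_j}a_Q\lesssim j^{d-1}a_{2^j}. \tag{6}
$$

Fix $Q$. For a large constant $C$, not depending on $\eta$ or $A$, and for $i\le2n$, define
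$$
V_i=\frac{C\zeta_i}{\eta n_Q}\mathbf 1_Q(X_i),
\qquad
V_i'=\frac CM\,\Phi\Big(\frac{CM|\varepsilon_i|}{\eta t_Q}\Big)\mathbf 1_Q(X_i).
$$
If $\sum V_i\le1$ and $\sum V_i'\le1$, then (G2) and (G3) hold throughout the block for all rectangles assigned to $Q$. Assumption 1 and (5) give, with constants depending on $\eta$ but not on $A$,
$$
\sum\mathbb EV_i\lesssim A^{1-p},\qquad
\sum\mathbb EV_i'\lesssim aM^{p-1},\qquad
\sum\mathbb E[V_i^p+(V_i')^p]\lesssim a_Q .
$$
The second bound uses $\Phi(z)\le z^p$, and the third uses $\Phi(z)\le z$. The first two sums are at most $1/2$ when $A$ and $j$ are large, so Lemma A.2 applies.

Under (1), the lemma bounds the failure probability for $Q$ by a constant times $a_Q$. This is summable over $Q$ and $j$ by (6).

Under (2), we have $V_i+V_i'\lesssim n^{-1/p}\max_{l\le2n}|\varepsilon_l|$, which tends to zero almost surely because $\mathbb E|\varepsilon|^p<\infty$. So all these variables are eventually at most $\tau=\kappa/48$. Their $p$-th moments sum to at most $n^{-\kappa/2}$. By Lemma A.2, the probability that they are all at most $\tau$ while one of the two sums exceeds $1$ is $O(n^{-3})$. This is summable over $Q$ and $j$.

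It remains to prove (G1). Cut each side of $Q$, and the block itself, into $J$ nearly equal parts. This gives a bounded number of grid rectangles and grid times. Apply Bernstein's inequality at each of them to the three bounded nonnegative variables $1$, $\xi^+$ and $\xi^-$. For fixed $\delta>0$, all the resulting sums are within $\delta n_Q$ of their means, outside an event of probability $O(e^{-cn_Q})$.

These sums are monotone in the rectangle and in time. For large $J$, the same estimate with $2\delta$ therefore holds for all rectangles in $Q$ and all stages in the block. Moreover $|\mathbb E[\xi\mathbf 1_L(X)]|\lesssim A^{1-p}\lambda(L)$. Taking $A$ large and then $\delta$ small gives (G1). Finally, $e^{-cn_Q}\lesssim a_Q$ by (5), and $n_Q\gtrsim n^{1/p}$ under (2). The failure probabilities are again summable, and the Borel–Cantelli lemma finishes the proof. ∎

**Lemma 4.2 (Resampling good leaves).** *Let Assumptions 1–3 and (4) hold, and let $q>0$. There is a constant $C$, not depending on $\eta$ or $A$, such that the following holds for all large $n$. Fix the data and good rectangles $L_1,\dots,L_B$ with $k_{L_b}\ge k$. Let $I_b$ be their index sets and $N_b=\sum_{i\in I_b}W_i^b$. With probability at least $1-n^{-q}$, at most $\eta B$ of the $N_b$ vanish and*
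$$
\Big|\frac1B\sum_b\frac1{N_b}\sum_{i\in I_b}W_i^b\varepsilon_i\Big|\le C\eta .
$$

*Proof.* Call tree $b$ *thin* if $N_b<\rho|I_b|/2$. Lemma A.1 with $\theta_i=-1/4$ on $I_b$ gives
$$
\mathbb P(\text{tree }b\text{ is thin})\le e^{-\rho|I_b|/16}\le e^{-c_fk_{L_b}/32}. \tag{7}
$$

*The bounded part.* Apply Lemma A.1 with $\theta_i=\pm\theta\xi_i$ for a small $\theta$, and use (G1) and (7). Outside an event of probability $3e^{-ck}$, where $c$ depends on $\eta$ and $A$, tree $b$ is not thin and $|\sum_{I_b}W_i^b\xi_i|\le2\eta k_{L_b}$. Its weighted average of the $\xi_i$ is then at most $8\eta/c_f$ in absolute value. That absolute value never exceeds $A$.

The probability that more than $\eta B/A$ trees are exceptional is at most $2^B(3e^{-ck})^{\eta B/A}$. This is $o(n^{-q})$ by (4) and $k\to\infty$. It remains to bound the forest average of the $\zeta_i$.

*The tail in cases (a) and (b).* By (7), no tree is thin, outside an event of probability $o(n^{-q})$. It therefore suffices to bound
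$$
Z=\frac1B\sum_b\frac1{k_{L_b}}\sum_{i\in I_b}W_i^b\zeta_i .
$$
In a leaf $L$, put $z_i=M\zeta_i/(\eta t_L)$. By (G3), indices with $z_i>1$ occur only if $M>1$, and their $\zeta_i$ sum to at most $\eta t_L$. By (3), the weights are then at most one and $t_L=k_L$. These indices contribute at most $\eta$ to $Z$. Let $Z'$ be the contribution of the others.

For $z_i\le1$ take $\theta_i=z_i\log(eh)$. We have
$$
e^{\theta_i}-1\le2\theta_i+Chz_i^p .
$$
This is clear when $\theta_i\le1$. Otherwise it follows by bounding the convex function $e^\theta/\theta^p$ on $[1,\log(eh)]$ by its endpoint values.

By (G2) and (G3), $\sum\theta_i\le Mh\log(eh)$ and $\sum z_i^p\le M$ in each leaf. Lemma A.1 and independence of the weight vectors give
$$
\mathbb E\exp(DZ'/\eta)\le e^{CD}.
$$
Since $D\gtrsim\log n$, we get $\mathbb P(Z'>C'\eta)=o(n^{-q})$ for a suitable $C'$.

*The tail in case (c).* Thin trees may now occur, so we keep the random denominator. Consider one tree, with leaf $L$, index set $I$ and total weight $N$. Put $H=k_L+\ell$, $c_0=c_f/64$ and $y_i=c_0\rho h\zeta_i/\eta$. Conditions (G2) and (G3), with $M=1$, give
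$$
y_i\le c_0H,\qquad\sum_Iy_i^p\le H^p,\qquad\sum_Iy_i\le\rho hn_L .
$$
Let $\bar y=N^{-1}\sum_IW_iy_i$. We claim that $\mathbb Ee^{\bar y}\le e^{C\rho h}$. By convexity and exchangeability, every event $F$ determined by $N$ satisfies
$$
\mathbb E[(e^{\bar y}-1)\mathbf 1_F]\le\frac{\mathbb P(F)}{|I|}\sum_I(e^{y_i}-1). \tag{8}
$$

Suppose first that $k_L\le\ell$. Then $H^pe^{c_0H}\lesssim1+r=h\le\rho hn_L$. Since $e^y-1\le2y+y^pe^y$, the claim follows from (8) with $F$ the whole space.

Suppose next that $k_L>\ell$, so that $y_i\le c_fk_L/32$. Let $F$ be the event that the tree is thin. By (7), (8) and $e^y-1\le ye^y$, we have $\mathbb E[(e^{\bar y}-1)\mathbf 1_F]\le C\rho h$. Off $F$, we have $\bar y\le\sum_I\theta_iW_i$ with $\theta_i=2y_i/(\rho|I|)\le1/8$. Lemma A.1 gives $\mathbb E[(e^{\bar y}-1)\mathbf 1_{F^c}]\le e^{C\rho h}-1$. This proves the claim.

The sum of the variables $\bar y$ over the trees equals $c_0B\rho h/\eta$ times the forest average of the $\zeta_i$. Since $B\rho h\ge\log n$, the exponential Markov inequality completes the proof. ∎

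*Proof that (ii) implies (i) in Theorems 2.3 and 2.5.* Conditions (1) and (2) are unchanged when $k$ is divided by a constant. Taking a countable union over such constants, it suffices to work on the event that eventually all relevant leaves have $k_L\ge k$. On this event they are eventually good, by Lemma 4.1.

Condition on the data and the partitions. For Theorem 2.3, apply Lemma 4.2 with $q=2$. For Theorem 2.5, each tree has at most $m/k\le n$ leaves, so the tuple $(L_{n,b}(x))_{b\le B}$ takes at most $(4Bn+1)^d$ values as $x$ varies. Apply Lemma 4.2 to all these tuples, with $q$ large enough to make the total failure probability at most $n^{-2}$.

By the Borel–Cantelli lemma, the noise eventually contributes at most $C\eta$ to the error, and empty leaves contribute at most $\eta\|g\|_\infty$. The remaining error is bounded by the oscillation of $g$ on the leaves, which tends to zero. Let $\eta\downarrow0$ along a sequence. ∎

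### 4.2 Proofs for Section 2: necessity

If all trees have the same leaf, with index set $I$, the forest gives observation $i\in I$ the weight
$$
\omega_i=\frac1B\sum_b\frac{W_i^b}{\sum_{l\in I}W_l^b}.
$$

**Lemma 4.3 (Overweighting one observation).** *Under Assumptions 2 and 3 there are $c_1,c>0$ such that, for all large $n$, every $I\subseteq\{1,\dots,n\}$ with $|I|\le c_1K$ and every $i\in I$ satisfy*
$$
\mathbb P\Big(\omega_i\ge\frac c{1+t}\Big)\ge n^{-1+\kappa/4}.
$$

*Proof.* Take $c_1\le1$. Put $H=k+\ell=\rho K$, $\mu=B\rho$, $w_b=\min\{W_i^b,H\}$ and $S=\sum_bw_b$. Given $(W_i^b)_b$, each remainder $N_b'=\sum_{l\in I\setminus\{i\}}W_l^b$ has mean at most $\rho|I|\le H$, in all three schemes. With conditional probability at least $1/2$, therefore, $\sum_bw_bN_b'\le2HS$. On that event Jensen's inequality gives
$$
\omega_i\ge\frac1B\sum_b\frac{w_b}{H+N_b'}\ge\frac S{3BH}=\frac{S}{3\mu h}\cdot\frac1t. \tag{9}
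$$

If $r\le1$, then $h\le2$ and $\mu\ge\log n$. The sum $\sum_b\min\{W_i^b,1\}$ has mean at least $\mu/2$ and variance at most $\mu$. Hence $S\ge\mu/4$ with probability tending to one, and (9) suffices. From now on let $r>1$, so that $1/t\le2\log n/(BH)$.

*Cases (a) and (b).* The sum $\sum_bW_i^b$ is binomial with mean $\mu$. By Lemma A.1, it equals $S$ outside an event of probability $Be^{1-k/2}=o(1/n)$. Put $J=\lceil\delta\mu h\rceil$ for a small constant $\delta$. This does not exceed the number of trials, because $\mu h\le2\log n\le m$ in case (a) and $\mu h\le B$ in case (b).

If $J=1$, Lemma A.3 shows that the sum reaches $J$ with probability at least $\rho/4$. If $J\ge2$, then $J\le2\delta\mu h$, and the probability is at least
$$
(4h)^{-J}\ge e^{-C\delta\mu r}=n^{-C\delta}\ge n^{-1/2}.
$$
In both cases (9) gives the result.

*Exponential weights.* Let $w=\min\{H,\log n/(2B)\}$. All $B$ weights of observation $i$ exceed $w$ with probability $e^{-Bw}\ge n^{-1/2}$. Then (9) gives $\omega_i\ge w/(3H)\gtrsim\min\{1,1/t\}$.

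*Subsampling with small leaves.* Here $H=O(\log n)$ and $|I|=o(n)$. Let $\pi$ be the probability that $i$ is the only member of $I$ drawn for a given tree. With replacement, $\pi\ge\rho(1-|I|/n)^{m-1}$. Without replacement, $\pi=\rho\prod_{l=1}^{|I|-1}(1-\frac{m-1}{n-l})$. In both cases $\pi\ge\rho e^{-C\rho|I|}\ge\rho e^{-Cc_1H}$. Choose $c_1$ so small that $\pi\ge n^{-1+\kappa/4}$.

Put $J=\min\{B,\lceil\delta\log n/H\rceil\}$. If $i$ is alone in $J$ trees, then $\omega_i\ge J/B\gtrsim\min\{1,1/t\}$. For $J=1$, this has probability at least $\pi$. For $J\ge2$, we have $J\le2\delta\log n/H$ and $J/(B\pi)\le re^{CH}\le e^{(C+1)H}$. Lemma A.3 then gives probability at least $e^{-C'HJ}\ge n^{-1/2}$, for small $\delta$. ∎

Choose $c_2>0$ such that $4c_2K_n\le c_1K_{n'}$ whenever $n$ is large and $n\le n'\le2n$. Let $s(n)$ be the integer with
$$
\frac{c_2K_n}{2n}<2^{-s(n)}\le\frac{c_2K_n}n .
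$$
Leaves of volume $2^{-s(n)}$, used at any stage between $n$ and $2n$, satisfy the volume requirement of Definition 2.1. In all the constructions below, $X$ is uniform.

*Proof that (i) implies (ii) in Theorem 2.3.* For $u\in\mathbb N_0^d$, let $R_u$ be the dyadic box containing $x$ with side lengths $2^{-u_i}$. It is a leaf of a tree with midpoint splits. Halve each side, keep the half that does not contain $x_i$, and call the product of these halves $C_u$. The sets $C_u$ are disjoint and have volume $2^{-d}\lambda(R_u)$. Moreover, $R_u$ meets $C_{u'}$ only if $u'\ge u$ coordinatewise.

**Step 1: the series diverges.** Put $s_j=s(2^j)$, so that $s_j\sim\kappa j$. Fix $0<\delta\le1/(2d)$ and let
$$
\mathcal U_j=\Big\{u:\ \sum_iu_i=s_j,\ \ \max_i|u_i-s_j/d|\le\delta s_j\Big\}.
$$
Then $|\mathcal U_j|\asymp j^{d-1}$. During block $j$, give all trees the same leaf at $x$, and let that leaf run cyclically through the boxes $R_u$ with $u\in\mathcal U_j$. These partitions are admissible.

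By regular variation, $s_j$ is eventually strictly increasing along every arithmetic progression with a large enough step. Choose such a progression $\mathcal A$, consisting of large integers, on which
$$
\sum_{j\in\mathcal A}v_j=\infty,\qquad v_j:=\min\{1,j^{d-1}a_{2^j}\}.
$$
With $K$ and $t$ evaluated at $2^j$, set $y_j=\max\{t,K^{1/p}\}$ and $\pi_j=y_j^{-p}$. Then $y_j\to\infty$ and $K\pi_j=\min\{a_{2^j},1\}$.

An observation in $C_u$, where $u\in\mathcal U_j$ and $j\in\mathcal A$, is *marked* independently with probability $\pi_j$, and its response is
$$
Y=y_j(\mathbf 1\{\text{marked}\}-\pi_j).
$$
Elsewhere put $Y=0$. Then $g=0$ and $\mathbb E[|Y|^p\mid X]\le2$.

Call $u\in\mathcal U_j$ *typical* if $C_u$ contains at least $2^{-d-2}c_2K$ of the first $2^j$ covariates and $R_u$ contains at most $4c_2K$ of the first $2^{j+1}$. By Chebyshev's inequality, this has probability tending to one, uniformly in $u$. Hence the event $F_j$ that at least half of $\mathcal U_j$ is typical has probability tending to one. The $v_j$-weighted averages of $\mathbf 1_{F_j^c}$ along $\mathcal A$ therefore tend to zero in mean, so $\sum_{j\in\mathcal A}v_j\mathbf 1_{F_j}=\infty$ almost surely.

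Let $E_j$ be the event that one of the first $2^j$ observations is marked and lies in $C_u$ for a typical $u\in\mathcal U_j$. Given all covariates, these events are independent, because they involve disjoint sets $C_u$. Their conditional probabilities are at least $cv_j\mathbf 1_{F_j}$. Hence infinitely many of them occur, almost surely.

Now condition on all the data. Suppose that $E_j$ occurs through observation $i$ and shape $u$. The leaf equals $R_u$ at $\gtrsim2^j/j^{d-1}$ stages of block $j$, and Lemma 4.3 applies independently at each of them. The probability that $\omega_i<c/(1+t_n)$ at all these stages is at most $\exp(-c2^{\kappa j/4}/j^{d-1})$, which is summable. At a stage where $\omega_i\ge c/(1+t_n)$,
$$
\mathrm{RF}_n(x)\ge\omega_iy_j-\sup_{j'\ge j}y_{j'}^{1-p}\ge c'-o(1).
$$
Thus $\limsup_n\mathrm{RF}_n(x)\ge c'>0$ almost surely.

**Step 2: the series converges, but $aM^{p-1}\not\to0$.** Since $a\to0$, we are in case (b), and there are stages $n_j$ along which $M\to\infty$ and $aM^{p-1}\ge c$. As $h\le1/\rho$, we have $a\le1/(\rho k^{p-1})$. Along these stages, therefore,
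$$
\rho(k/M)^{p-1}\lesssim1. \tag{10}
$$
The divergence of $M$ gives $1/\rho=n^{o(1)}$, and then (10) gives $K=n^{o(1)}$. Also $M=o(k)$, because the leaves are large.

Let $R_j\ni x$ be obtained by cyclic midpoint splits, with volume in $[k/m,2k/m)$ at stage $n_j$. Pass to a subsequence with $n_{j+1}>2n_j$ and $n_j\lambda(R_{j+1})\to0$. Use $R_j$ as the leaf of every tree at the stages $n_j\le n\le n_j+n_j^{3/4}$. At other stages use cyclic midpoint splits down to a volume of order $k/m$.

At stage $n_j$, put $\bar k=m\lambda(R_j)\asymp k$ and
$$
\nu=M/8,\qquad y=\bar k/\nu,\qquad\pi=\rho/y .
$$
On $R_j\setminus R_{j+1}$, mark observations with probability $\pi$ and put $Y=y(\mathbf 1\{\text{marked}\}-\pi)$. Elsewhere put $Y=0$. By (10), $\mathbb E[|Y|^p\mid X]\le2\rho y^{p-1}$ is bounded.

With probability tending to one, all of the following hold:

- The box $R_j$ contains $(1+o(1))\bar k/\rho$ of the first $n_j$ observations.
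- Of these, $\nu'=(1+o(1))\nu$ are marked, and none lies in $R_{j+1}$.
- None of the next $n_j^{3/4}$ observations falls in $R_j$.

Fix such data and a stage in the window. There the sampling fraction and the number of trees are $(1+o(1))\rho$ and $(1+o(1))B$. The probability that every tree draws all $\nu'$ marked observations is at least $(\rho/e)^{2\nu B}\ge n_j^{-1/2}$.

Given this event, each total leaf weight $N_b$ has mean at most $\nu'+(1+o(1))\bar k=(1+o(1))\bar k$. Choose $\delta\in(0,1)$ with $1/(1+\delta)>\limsup\rho_n$. By Markov's inequality, $B^{-1}\sum_bN_b\le(1+\delta)\bar k$ with conditional probability at least $\delta/3$. Jensen's inequality then gives
$$
\mathrm{RF}_n(x)=\frac yB\sum_b\frac{\nu'}{N_b}-\rho\ \ge\ \frac{1+o(1)}{1+\delta}-\rho\ \ge\ c'>0 .
$$
The window has about $n_j^{3/4}$ independent stages, so one of them succeeds with probability tending to one. Hence $\limsup_n\mathrm{RF}_n(x)\ge c'$ almost surely. ∎

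*Proof of Remark 2.4.* For $p\ge2$ the conditional variances in these examples are bounded. Add a term $Y'=\pm\sigma(X)$, with an independent fair sign and $\sigma$ chosen to make the total conditional variance constant. The pairs $(X,Y+Y')$ and $(X,Y-Y')$ have the same law, and the forest is linear in the responses. Strong consistency for $Y+Y'$ would therefore imply strong consistency for $Y$.

For the second assertion, use centered trees of depth $s_j$ in block $j$. The initial cyclic splits make them admissible. By Stirling's formula, each $R_u$ with $u\in\mathcal U_j$ is the leaf at $x$ with probability at least $e^{-C\delta^2s_j}$. For fixed $B$ and small $\delta$, all $B$ leaves equal $R_u$ with probability at least $n^{-\kappa/8}$. Given $E_j$, every stage of the block then succeeds independently with probability at least $n^{-1+\kappa/8}$, and Step 1 ends as before. ∎

*Proof that (i) implies (ii) in Theorem 2.5.* If (2) fails, choose large stages with $n_{j+1}>2n_j$ and
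$$
\sum_j\frac{j^{p+1}(1+t_{n_j})^p}{n_j}\le1 .
$$
Let $Z$ be independent of $X$. It takes the value $y_j=j(1+t_{n_j})$ on disjoint events of probability $j/n_j$, and is zero otherwise. Then $\mathbb EZ^p\le1$. Put $Y=Z-\mathbb EZ$.

At the stages $n_j\le n\le2n_j$, let every tree be the grid produced by $s(n_j)$ levels of cyclic midpoint splits. At other stages use $s(n)$ levels. These partitions are uniformly admissible.

With probability tending to one, some $i\le n_j$ has $Z_i=y_j$. Take the first such $i$. Its choice is independent of the covariates, so with probability tending to one its cell contains at most $4c_2K_{n_j}$ of the first $2n_j$ observations. By Lemma 4.3, again with probability tending to one, some stage in $[n_j,2n_j]$ has $\omega_i\ge c/(1+t_n)$. At that stage $\mathrm{RF}_n(X_i)\ge c'j-1$. Almost surely this occurs for infinitely many $j$. ∎

### 4.3 Proofs for Section 3

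*Proof of Corollary 3.1.* Here $\rho\asymp1$ and $r\asymp\log n$. If $k=O(\log n)$, then $t\lesssim1$ and both criteria fail. For large leaves, $K\asymp k$, and the three schemes have $h\asymp1$, $h\asymp\log n/\log\log n$ and $h\asymp\log n$, respectively. For exponential weights, $t\asymp(k+\log\log n)/\log n$ whatever the leaf size. The uniform column now follows from (2).

For the pointwise column, let $\beta>1$. Then $a\asymp h^p(\log n)^{-\beta(p-1)}$. For half-sampling, $M\asymp\log n$, so $aM^{p-1}\to0$, and the series converges exactly when $\beta(p-1)>d$. For the other two schemes, the critical value is $\beta(p-1)=p+d$. At this value the terms of the series are of order $1/(n\log n\,(\log\log n)^p)$ for Efron's bootstrap and $1/(n\log n)$ for exponential weights. The first series converges and the second diverges. ∎

*Proof of Corollary 3.2.* In both parts $M\asymp1$. Let $\alpha$ be the index of $B_n$. If $\alpha+\gamma\ge1$, then $h=n^{o(1)}$ and $K\gtrsim n^{1-\gamma}$, so (1) holds, as do the stated conditions.

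Now suppose that $\alpha+\gamma<1$. In part (i), $h\asymp n^{1-\gamma-\alpha}$ and $K\asymp n^{1-\gamma+\beta}$, so $a\asymp n^{1-\gamma-p\alpha-(p-1)\beta}$. In part (ii), $k+\ell\asymp\log n$ and $t\asymp B$, so $a\asymp n\log n/(mB^p)$. Substitution in (1) gives both claims. ∎

## 5 Discussion and further work

For the three schemes considered, and within Assumption 3, conditions (1) and (2) cannot be weakened in any theorem that relies only on Assumption 1, honesty, shrinking leaves and a lower bound on their volume.

Additional structure may still help. The pointwise counterexamples use noise whose law varies with the covariate, and we have not determined the pointwise criterion for noise independent of $X$. When $B_n\to\infty$, the examples give all trees the same leaf, so a particular rule with diverse leaves may do better. The examples also redraw the weights at every stage, and they do not apply to online schemes that keep old weights. Bounded leaf sizes and wild bootstrap weights with general laws remain to be treated.

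## Appendix A: Additional results

**Lemma A.1 (Exponential moments of the weights).** *For both subsampling schemes and all real $\theta_i$,*
$$
\log\mathbb E\exp\Big(\sum_i\theta_iW_i\Big)\le\rho\sum_i(e^{\theta_i}-1).
$$
*For all three schemes, the left side is at most $\rho\sum_i(\theta_i+\theta_i^2)$ when every $|\theta_i|\le1/2$.*

*Proof.* With replacement, the expectation equals $(1+n^{-1}\sum_i(e^{\theta_i}-1))^m$. Hoeffding [9, Theorem 4] shows that a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. This proves the first bound. For exponential weights the left side equals $-\sum_i\log(1-\theta_i)$. Both $e^\theta-1$ and $-\log(1-\theta)$ are at most $\theta+\theta^2$ on $[-1/2,1/2]$. ∎

The next bound is a variant of the Fuk–Nagaev inequality [8].

**Lemma A.2 (Sums with small mean).** *Let $V_i\ge0$ be finitely many independent variables with $\sum\mathbb EV_i\le1/2$ and $\sum\mathbb EV_i^p\le\alpha$. For every $\tau>0$,*
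$$
\mathbb P\Big(\sum V_i>1,\ \max V_i\le\tau\Big)\le C_{p,\tau}\,\alpha^{1/(8\tau)},
\qquad
\mathbb P\Big(\sum V_i>1\Big)\le C_p\,\alpha .
$$

*Proof.* We may assume $0<\alpha<1$. Put $\theta=\log(1/\alpha)/(2\tau)$. Since $e^y-1\le3y/2+(2y)^pe^y$ for $y\ge0$,
$$
\log\mathbb E\exp\Big(\theta\sum V_i\mathbf 1\{V_i\le\tau\}\Big)\le\frac{3\theta}4+(2\theta)^p\sqrt\alpha .
$$
The last term is bounded in terms of $p$ and $\tau$. Markov's inequality gives the bound $C_{p,\tau}e^{-\theta/4}$, which is the first claim. For the second, take $\tau=1/8$ and add $\mathbb P(\max V_i>1/8)\le8^p\alpha$. ∎

**Lemma A.3 (A binomial lower bound).** *If $S$ is binomial with $N$ trials and mean $\mu$, and $1\le J\le N$ is an integer, then*
$$
\mathbb P(S\ge J)\ge\big(\tfrac14\min\{1,\mu/J\}\big)^J .
$$

*Proof.* Form $J$ disjoint groups of $\lfloor N/J\rfloor\ge N/(2J)$ trials. Independently, each group contains a success with probability at least $1-e^{-\mu/(2J)}\ge\frac14\min\{1,\mu/J\}$. ∎
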